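# Global Minimization in Binary Axisymmetric Tomography: an Exact Convex Penalization of the Abel Misfit and the Complexity of Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a global minimizer can be computed in the discrete model of Bergounioux and Haddou for reconstructing a binary axially symmetric object from one radiograph. Without blur and regularization, we prove that the binary problem is equivalent to an explicit convex problem and is solved in polynomial time by minimum cuts. This holds for all data, with or without a mass constraint. For every fixed rational total variation weight $\lambda>0$, the problem becomes strongly NP-hard. Without blur, its optimal value is nevertheless attained within a factor $1+\varepsilon$ in $2^{O(\lambda/\varepsilon)}M^6$ operations for an $M\times 2M$ image. For a blur of bounded range with bounded inverse, fixed $\lambda$ and $\varepsilon$, and no mass constraint, the same accuracy is attained in $\exp(O(\log^3M))$ operations.

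*Keywords:* Tomography, Abel transform, exact penalization, discrete convexity, complexity

## 1. Introduction

An axially symmetric object is determined by a single radiograph. This is used in shock physics to locate the holes of a homogeneous material from one X-ray flash [1, 2]. The density $u(r,z)$ takes the values $0$ and $1$, and the ideal radiograph is its Abel transform

$$\mathcal H_ou(y,z)=2\int_{|y|}^{+\infty}u(r,z)\frac{r\,dr}{\sqrt{r^2-y^2}}.$$

The measured image $u_d$ is noisy and may be blurred. The model of [2] minimizes, over binary functions, the least squares misfit plus $\lambda$ times the total variation.

This problem has been treated by level sets [1] and by a penalized optimality system [2], and a variant in fractional Sobolev spaces is studied in [6]. Bergounioux and Haddou [5] discretized it, added a mass constraint, and replaced the binarity constraint by a penalty on each pixel. Their penalty is exact once it makes the objective concave. As they point out, their algorithms can only be expected to reach local minima.

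General methods leave the same gap. The convex formulation of binary tomography in [13] need not return an optimal image, and the guarantees for recent trust-region methods for integer problems with total variation concern stationary points [4]. The exact methods of binary denoising [7, 10] require nonpositive interactions between distinct pixels, while the Abel transform couples all pixels of a line with positive coefficients.

We address the global problem left open in [5], for the discretization used there.

- **An exact convex formulation.** Without blur and with $\lambda=0$, an explicit penalty, independent of the data, makes the problem convex and loses nothing. It acts on all sums of consecutive pixels. A global minimizer, that is, a maximum likelihood image under Gaussian white noise, is computed in polynomial time. The mass constraint is allowed (Theorems 3.1 and 3.4).
- **An approximation scheme.** Without blur, a binary image within a factor $1+\varepsilon$ of the global minimum is computed in $2^{O(\lambda/\varepsilon)}M^6$ operations. The mass constraint is again allowed (Theorem 4.1).
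- **Hardness.** For each fixed rational $\lambda>0$ the problem is strongly NP-hard, even without blur. Unless P = NP, the preceding scheme cannot be made polynomial in $1/\varepsilon$ (Theorem 4.2).
- **Blur.** For a blur of bounded range with bounded inverse, fixed $\lambda$ and $\varepsilon$, and no mass constraint, the factor $1+\varepsilon$ is reached in quasi-polynomial time (Theorem 5.1).

All four results rest on one property of the projection matrix: the differences of its consecutive columns make pairwise obtuse angles. To our knowledge this has not been observed before. The theory it brings into play is known. Such vectors form an obtuse superbase, and McKilliam, Grant and Clarkson [17] find closest points in the corresponding lattices by minimum cuts. In discrete convex analysis, the misfit is then called multimodular, or $L^\natural$-convex in the partial sums [11, 18, 19]. The abstract argument of Section 3 is the convex extension of that theory, written as a penalization.

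Section 2 states the discrete problem and proves the angle property. Section 3 gives the convex formulation. Section 4 is devoted to the total variation term and Section 5 to the blur.

## 2. The finite dimensional problem

### 2.1. The discrete problem

Let $M\ge2$ and $N=2M^2$. An image is an array $u=(u_{j,z})$, where $1\le j\le M$ is the distance to the axis and $1\le z\le 2M$. We call $u^z=(u_{j,z})_j$ a *line*, and we identify $u$ with the vector of $\mathbb R^N$ obtained by concatenating its lines. Unmarked norms are Euclidean.

Following [5, Section 5.2], the projection matrix is $H_o=\operatorname{diag}(A,\dots,A)$, where $a_{ij}=0$ for $j<i$ and

$$a_{ij}=2\sqrt{(j+1)^2-i^2}-2\sqrt{j^2-i^2}=\int_j^{j+1}\frac{2t\,dt}{\sqrt{t^2-i^2}},\qquad 1\le i\le j\le M. \tag{1}$$

(We use this formula for $j=M$ as well.) The total variation is

$$\Phi(u)=\sum_{j,z}\sqrt{(u_{j+1,z}-u_{j,z})^2+(u_{j,z+1}-u_{j,z})^2},$$

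where differences that leave the array are set to zero. It is a seminorm, and $\Phi(v)\le4\|v\|_1$. Note also that $\|H_ov\|_\infty\le2(M+1)\|v\|_\infty$.

Given a blur matrix $B$, a weight $\lambda\ge0$, data $u_d\in\mathbb R^N$ and integers $0\le m_-\le m_+\le N$, we consider

$$(\mathcal P)\qquad\begin{cases}\min F(u):=\dfrac12\|BH_ou-u_d\|^2+\lambda\Phi(u),\\[1mm] u\in\{0,1\}^N,\quad m_-\le\sum_{j,z}u_{j,z}\le m_+.\end{cases}$$

The mass constraint is absent when $m_-=0$ and $m_+=N$. We write $F^*$ for the optimal value. A feasible $u$ with $F(u)\le(1+\varepsilon)F^*$ is called an *$\varepsilon$-solution*.

The entries of $A$ are irrational, so running times count arithmetic operations, square roots and comparisons on real numbers. The hardness result is in the usual bit model.

### 2.2. An abstract formulation

Let $H$ be a matrix with columns $h_1,\dots,h_n$, and put $h_0=h_{n+1}=0$. Define

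$$d_k=h_k-h_{k+1}\quad(0\le k\le n),\qquad w_{jk}=-(d_j,d_k)\quad(j\ne k).$$

We call $H$ *obtuse* if all the $w_{jk}$ are nonnegative. For $u\in\mathbb R^n$ we set $U_0=0$ and $U_k=u_1+\dots+u_k$.

**Lemma 2.1.** *For every $H$ and $u$,*

$$\|Hu\|^2=\sum_{0\le j<k\le n}w_{jk}(U_k-U_j)^2. \tag{2}$$

**Proof.** Summation by parts gives $Hu=\sum_kU_kd_k$. Since $\sum_kd_k=0$, we have $\|d_j\|^2=\sum_{k\ne j}w_{jk}$. Expanding $\|\sum_kU_kd_k\|^2$ gives (2). □

### 2.3. The projection matrix is obtuse

**Proposition 2.2.** *The matrices $A$ and $H_o$ are obtuse. Moreover,*

$$\|Av\|^2\ge\sum_{j=1}^Mj\,v_j^2\qquad\text{for all }v\in\mathbb R^M. \tag{3}$$

**Proof.** We take $H=A$. For $1\le i\le j<M$, formula (1) gives

$$2\le a_{ij}\le a_{i+1,j+1}\le(1+1/j)\,a_{ij}. \tag{4}$$

Indeed, the integrand in (1) equals $2(1-(i/t)^2)^{-1/2}$, and $(i+1)/(t+1)\ge i/t$ for $t\ge i$. The last inequality follows from $(t+1)^2-(i+1)^2\ge t^2-i^2$.

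Put $\psi(t,y)=2y^2(t^2-y^2)^{-3/2}$, which is minus the $t$-derivative of $2t(t^2-y^2)^{-1/2}$. For $0\le y\le k$ define

$$\varphi_k(y)=\int_0^1\!\!\int_0^1\psi(k+t_1+t_2,y)\,dt_1dt_2\quad(1\le k<M),\qquad \varphi_M(y)=\int_M^{M+1}\frac{2t\,dt}{\sqrt{t^2-y^2}}.$$

These functions are nonnegative and nondecreasing, and $d_k(i)=\varphi_k(i)$ for $1\le i\le k$.

Let $0\le j<k\le M$. The vector $d_j$ is supported in $\{1,\dots,j+1\}\subset\{1,\dots,k\}$. Shifting the summation index in the contribution of column $j+1$, we obtain $w_{jk}=T_j(\varphi_k)$, where

$$T_j(\varphi)=a_{1,j+1}\varphi(1)+\sum_{i=1}^j\big[a_{i+1,j+1}\varphi(i+1)-a_{ij}\varphi(i)\big]. \tag{5}$$

By (4), each bracket is at least $2(\varphi_k(i+1)-\varphi_k(i))\ge0$ when $\varphi=\varphi_k$. Hence

$$w_{jk}\ge2\varphi_k(j+1)>0, \tag{6}$$

and $A$ is obtuse.

Each difference of consecutive columns of $H_o$ is either one vector $d_k$ placed in one line, or the sum of $d_M$ in line $z$ and $d_0$ in line $z+1$. Every pair $(k,z)$ occurs exactly once. The inner product of two distinct differences is therefore a sum of terms $(d_j,d_k)$ with $j\ne k$, so $H_o$ is obtuse.

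By (2), inequality (3) will follow from $w_{k-1,k}\ge k$. Keeping only the last term of (5), we get

$$w_{k-1,k}\ge a_{kk}\big(\varphi_k(k)-\varphi_k(k-1)\big),\qquad a_{kk}=2\sqrt{2k+1}.$$

Suppose $k<M$. For $k<t\le k+2$,

$$\frac{\psi(t,k-1)}{\psi(t,k)}=\Big(\frac{k-1}k\Big)^2\Big(\frac{t+k}{t+k-1}\Big)^{3/2}\Big(\frac{t-k}{t-k+1}\Big)^{3/2}\le\Big(\frac23\Big)^{3/2}<\frac35.$$

Also $\varphi_k(k)=4\sqrt{2k+1}-4\sqrt{k+1}\ge4k/a_{kk}$. Thus $w_{k-1,k}\ge8k/5$.

For $k=M$, the ratio of the integrands at $y=M-1$ and $y=M$ is at most $\sqrt{(2M+1)/(4M)}<4/5$. Thus $w_{M-1,M}\ge a_{MM}^2/5\ge M$. □

## 3. A convex penalized formulation

### 3.1. An exact penalization property

Let $H$ be obtuse with $n$ columns, let $f$ be any data vector, and let $0\le m_-\le m_+\le n$ be integers. Set

$$J(u)=\tfrac12\|Hu-f\|^2,\qquad K=\{u\in[0,1]^n\mid m_-\le U_n\le m_+\},\qquad C=K\cap\{0,1\}^n.$$

For $H=H_o$ and $f=u_d$, minimizing $J$ over $C$ is problem $(\mathcal P)$ with $B=I$ and $\lambda=0$.

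Let $\rho(s)=\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part of $s$. The penalized problem is

$$(\widetilde{\mathcal P})\qquad\min_{u\in K}\ G(u):=J(u)+\frac12\sum_{0\le j<k\le n}w_{jk}\,\rho(u_{j+1}+\dots+u_k).$$

The terms with $k=j+1$ are the familiar complementarity penalties $u_k(1-u_k)$. To return to binary vectors we use systematic rounding [16]:

$$(R_\theta u)_k=\lfloor U_k+\theta\rfloor-\lfloor U_{k-1}+\theta\rfloor,\qquad0\le\theta<1.$$

**Theorem 3.1.** *Assume that $H$ is obtuse, for instance $H=H_o$.*

*i) The function $G$ is convex and piecewise affine, and $G=J$ on $C$.*

*ii) For $u\in K$, every $R_\theta u$ belongs to $C$, and*

$$u=\int_0^1R_\theta u\,d\theta,\qquad G(u)=\int_0^1J(R_\theta u)\,d\theta. \tag{7}$$

*iii) We have $\min_KG=\min_CJ$. If $u$ solves $(\widetilde{\mathcal P})$, then every $R_\theta u$ is a global minimizer of $J$ over $C$.*

**Proof.** *i)* The function

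$$Q(s):=s^2+\rho(s)=\max_{m\in\mathbb Z}\big[(2m+1)s-m(m+1)\big]$$

is the piecewise affine interpolant of $s^2$ at the integers. By (2),

$$G(u)=\frac12\sum_{j<k}w_{jk}\,Q(U_k-U_j)-(H^Tf,u)+\frac12\|f\|^2.$$

This is convex since $w_{jk}\ge0$. The penalty vanishes at integer points.

*ii)* The partial sums of $R_\theta u$ are the numbers $\lfloor U_k+\theta\rfloor$. Fix $j<k$ and put $s=U_k-U_j$. The integer $\lfloor U_k+\theta\rfloor-\lfloor U_j+\theta\rfloor$ equals $\lfloor s\rfloor$ or $\lceil s\rceil$. Its mean over $\theta$ is $s$, so the mean of its square is $Q(s)$.

The cases $k=j+1$ and $(j,k)=(0,n)$ show that $R_\theta u\in C$ and give the first identity in (7). The second follows from (2).

*iii)* By *i)* and *ii)* the two minima agree. If $u$ is optimal, (7) shows that $R_\theta u$ is optimal for almost every $\theta$. The map $\theta\mapsto R_\theta u$ is a right-continuous step function, so this holds for every $\theta$. □

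**Remark 3.2.** By (7) and Jensen's inequality, $G$ is the convex envelope on $K$ of the restriction of $J$ to $C$. For $H=H_o$, no other penalty can serve the same purpose. Let $P$ be continuous and independent of $f$, and suppose that $J+P$ is convex on $K$ with $\min_K(J+P)=\min_CJ$ for all $f$. Since $H_o$ is invertible, changing $f$ adds an arbitrary linear form to $J$. Hence $J+P$ and $G$, restricted to $K$, have the same conjugate, and they coincide.

### 3.2. A global optimality system

Convexity turns the first order conditions into a certificate of global optimality. Let $e_{jk}$ be the indicator vector of $\{j+1,\dots,k\}$.

**Corollary 3.3.** *Assume that $H$ is obtuse. A point $u\in C$ is a global minimizer of $J$ over $C$ if and only if there are multipliers $\mu_{jk}$ with $|\mu_{jk}|\le w_{jk}/2$ such that*

$$\Big(H^T(Hu-f)+\sum_{j<k}\mu_{jk}e_{jk},\ v-u\Big)\ge0\qquad\text{for all }v\in K.$$

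**Proof.** By Theorem 3.1, $u$ is such a minimizer exactly when it solves $(\widetilde{\mathcal P})$. At an integer $s$ we have $\partial Q(s)=[2s-1,2s+1]$. The statement is then the optimality condition for the convex function $G$ on $K$. □

### 3.3. Computation by minimum cuts

Problem $(\widetilde{\mathcal P})$ is a linear program of polynomial size. It can also be solved combinatorially, by the following result of Kolmogorov and Shioura [14]. Consider the function

$$\sum_kg_k(U_k)+\sum_{j<k}g_{jk}(U_k-U_j),\qquad U\in\mathbb Z^n,$$

where $g_k,g_{jk}:\mathbb Z\to\mathbb R\cup\{+\infty\}$ are convex. If its domain lies in a box of side $\ell$, it can be minimized from any feasible point by $O(\ell)$ minimum cut computations in graphs with $n+2$ nodes. Each cut takes $O(n^3)$ operations.

**Theorem 3.4.** *Let $B=I$ and $\lambda=0$. For all data, a global minimizer of $(\mathcal P)$ is computed in $O(M^5)$ operations without the mass constraint, and in $O(N^4)$ operations with it.*

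*For one line, $\|Av-g\|$ is minimized over $v\in\{0,1\}^M$ in $O(M^4)$ operations, even if the values of some pixels and the mass of the line are prescribed.*

**Proof.** By (2) and Proposition 2.2, the misfit has the above form in the partial sums. So do the constraints $0\le U_k-U_{k-1}\le1$, the prescription of a pixel, and bounds on $U_n$. The domain lies in $[0,n]^n$, and a feasible point, if there is one, is immediate.

Take $n=M$ for one line and $n=N$ for the whole image. Without the mass constraint, the $2M$ lines are independent. □

In the bit model, one rounds the $w_{jk}$ to nonnegative rationals and also rounds the linear terms. This gives any additive accuracy $\eta$ in time polynomial in the input size and in $\log(1/\eta)$.

## 4. The regularized problem

In this section $B=I$, and $w_{jk}$ denotes the weights of $A$.

### 4.1. An approximate formulation

By (3), the misfit controls a pixel more strongly when it is farther from the axis. We therefore keep the total variation only near the axis. Let $\Phi_R$ be the sum of the terms of $\Phi$ with $j\le R$. Let $(\mathcal P_R)$ be problem $(\mathcal P)$ with $F$ replaced by

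$$F_R(u)=\tfrac12\|H_ou-u_d\|^2+\lambda\Phi_R(u).$$

**Theorem 4.1.** *Let $B=I$, $\lambda\ge0$ and $0\le R\le M$. A global minimizer $\bar u$ of $(\mathcal P_R)$ is computed in $O(4^RM^6)$ operations, and*

$$F_R(\bar u)\le F^*\le F(\bar u)\le\Big(1+\frac{32\lambda}{R+1}\Big)F^*.$$

*In particular, an $\varepsilon$-solution of $(\mathcal P)$ is computed in $2^{O(\lambda/\varepsilon)}M^6$ operations, with or without the mass constraint.*

**Proof.** Call the first $\min(R+1,M)$ pixels of a line its *head*. For every line, head and mass of the line, Theorem 3.4 gives a completion of least misfit, if one exists. This takes $O(2^RM^6)$ operations in all.

Each term of $\Phi_R$ depends only on the heads of two consecutive lines. Dynamic programming in $z$ therefore solves $(\mathcal P_R)$, the state being the current head and the accumulated mass. There are $O(4^RM^4)$ transitions, each of cost $O(M)$.

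Let $u^*$ solve $(\mathcal P)$ and put $v=\bar u-u^*$. We have $F_R(\bar u)\le F_R(u^*)\le F^*$. Both residuals thus have norm at most $\sqrt{2F^*}$, so $\|H_ov\|^2\le8F^*$. Since $|v_{j,z}|=v_{j,z}^2$, inequality (3) gives

$$\sum_z\sum_{j>R}|v_{j,z}|\le\frac{8F^*}{R+1}.$$

The seminorm $\Phi-\Phi_R$ involves only pixels with $j>R$. Therefore

$$F(\bar u)\le F_R(u^*)+\lambda(\Phi-\Phi_R)(u^*)+4\lambda\sum_z\sum_{j>R}|v_{j,z}|\le F^*+\frac{32\lambda}{R+1}F^*.$$

Finally, take $R=\min(M,\lceil32\lambda/\varepsilon\rceil)$, noting that $(\mathcal P_M)$ is $(\mathcal P)$. □

### 4.2. A hardness result

**Theorem 4.2.** *Fix a rational $\lambda>0$. Problem $(\mathcal P)$ with $B=I$ and no mass constraint is NP-hard, even for rational data whose numerators and denominators are bounded by a polynomial in $M$. Unless P = NP, no algorithm computes $\varepsilon$-solutions for these data in time polynomial in $M$ and $1/\varepsilon$.*

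### 4.3. Proof of Theorem 4.2

We reduce from Max-Cut in unweighted graphs, which is NP-hard [8]. Each vertex will be a thin vertical wire with two states. The total variation keeps the state constant along the wire, and the Abel transform couples distant wires. We select the couplings by Hadamard sign patterns, an idea used for spin systems in [15].

Let the graph have vertices $1,\dots,n$ and edge set $E\neq\emptyset$. Let $D\ge8$ be an integer, to be chosen polynomial in $n$, and put $M=(n+1)D$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le cn^cY$ with $c$ depending only on $\lambda$.

**Lemma 4.3.** *If $j\ge D-1$ and $j+D-1\le k\le nD$, then*

$$D^{-1}\lesssim w_{jk}\lesssim D^{-1},\qquad|w_{jk}-w_{j,k+1}|\lesssim D^{-2}.$$

*Moreover, $w_{j,j+2}\ge4(j+1)^2(6j+15)^{-3/2}$ whenever $j+2<M$.*

**Proof.** Comparison with an integral gives $\sum_ia_{ij}\le\pi(j+1)+a_{jj}\le10j$. Also $a_{1,j+1}\le3$. By (4) and (5),

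$$|T_j(\varphi)|\le13\sup|\varphi|+10j\sup|\varphi'|,$$

the suprema being taken over $[0,j+1]$.

For $0\le y\le j+1$ and $k\le t\le k+3$ we have $t-y\ge D/2$ and $t\le(n+1)D$. On this set the derivatives of $\psi$ of order $m\le2$ are $O^*(D^{-1-m})$. Taking $\varphi=\varphi_k$ and $\varphi=\varphi_k-\varphi_{k+1}$ gives the two upper bounds.

Both lower bounds follow from (6), since $\varphi_k(j+1)\ge\psi(k+2,j+1)$. □

*Step 1: the couplings.* For $s\in\{\pm1\}^n$, put $c_p(s)=pD$ if $s_p=1$, and $c_p(s)=pD-1$ otherwise. For $p<q$ define

$$\omega_{pq}(s)=s_ps_q\,w_{c_p(s),c_q(s)}.$$

Let $h$ be the least power of two exceeding $n$. Choose $n$ distinct nonconstant columns of the Sylvester–Hadamard matrix of order $h$. Their rows form a list of $h$ sign vectors in which each pair of coordinates takes its four values equally often. For an edge $e=\{p,q\}$ with $p<q$, the *block* of $e$ is this list with $s_q$ replaced by $-s_p$.

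The sum of $\omega_{pq}$ over the block of $e$ is a negative number $-\gamma_e$, and $D^{-1}\lesssim\gamma_e\lesssim D^{-1}$. Any other pair $p'<q'$ still takes its four values equally often. The sum of $\omega_{p'q'}$ over the block is therefore

$$\frac h4\big[(w_{j,k}-w_{j,k-1})-(w_{j-1,k}-w_{j-1,k-1})\big]=O^*(D^{-2}),\qquad j=p'D,\quad k=q'D.$$

Repeat the block of $e$ a number $m_e\geq1$ of times, with $|m_e\gamma_e-D^{-1/2}|\le\gamma_e$. For large $D$, such an integer is found from a numerical approximation of $\gamma_e$. Concatenating all blocks gives vectors $s^1,\dots,s^T$ with $T\lesssim D^{1/2}$, and

$$\sum_z\omega_{pq}(s^z)=-D^{-1/2}\,\mathbf 1_{\{p,q\}\in E}+O^*(D^{-1}), \tag{8}$$

$$W:=\sum_z\sum_{p<q}|\omega_{pq}(s^z)|\lesssim D^{-1/2}. \tag{9}$$

We take $D$ large enough that $T<2M$.

*Step 2: the data.* In line $z\le T$, call the two pixels $c_p(s^z)$ and $c_p(s^z)+1$ the *$p$-th pair*. One of them is always the pixel $pD$. The pixels of all these pairs are called *free*. Let $\hat u$ equal $1/2$ on the free pixels and $0$ elsewhere, and let $\chi$ be the indicator of the pixels that are not free.

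For binary $x,x',x''$ we have

$$\sqrt{(x'-x)^2+(x''-x)^2}=\alpha|x'-x|+\alpha|x''-x|+\beta|x'-x''|,\qquad\alpha=\tfrac1{\sqrt2},\quad\beta=1-\alpha.$$

Thus, on binary images, $\Phi$ is a weighted cut function. Apart from boundary terms that contain no free pixel, horizontal and vertical edges have weight $\alpha$, and the diagonal edges from $(j+1,z)$ to $(j,z+1)$ have weight $\beta$. The total weight at a free pixel is less than $4$.

Let $\Phi_0$ be the contribution of the edges joining two free pixels. If $(\chi,u)=0$, then $\Phi(u)=\Phi_0(u)+(\ell,u)$, for a fixed vector $\ell$ supported on the free pixels with entries in $[0,4]$. Set

$$u_d=H_o\hat u+H_o^{-T}(\lambda\ell-L\chi).$$

Up to an additive constant,

$$F(u)=\tfrac12\|H_o(u-\hat u)\|^2+\lambda\big(\Phi(u)-(\ell,u)\big)+L(\chi,u).$$

A suitable $L=O((1+\lambda)M^4)$ ensures that $F(u)\ge F^*+1$ whenever $(\chi,u)\ne0$. On the remaining binary images, $F$ equals, up to a constant,

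$$F_0(u)=\tfrac12\|H_o(u-\hat u)\|^2+\lambda\Phi_0(u).$$

*Step 3: images of low energy.* Call a pair *balanced* if exactly one of its pixels equals $1$, and put $\xi_{p,z}=2u_{pD,z}-1$.

Fix $z\le T$, write $c_p=c_p(s^z)$, and let $V_k$ be the partial sums of $u^z-\hat u^z$. Then $V_k\in\mathbb Z+\frac12$ if $k$ is one of the $c_p$, and $V_k\in\mathbb Z$ otherwise. Let $\mathcal E_z$ be $1/8$ times the sum of the $w_{jk}$, $j<k$, for which exactly one index is among the $c_p$. For an unbalanced pair, $|V_{c_p+1}-V_{c_p-1}|=1$. Since all weights are nonnegative, (2) gives

$$\tfrac12\|A(u^z-\hat u^z)\|^2\ge\mathcal E_z+\tfrac12\sum_{p\text{ unbalanced}}w_{c_p-1,c_p+1}. \tag{10}$$

If all pairs of the line are balanced, then $V_{c_p}=s_p^z\xi_{p,z}/2$ and the other $V_k$ vanish. In that case

$$\tfrac12\|A(u^z-\hat u^z)\|^2=\mathcal E_z+\tfrac14\sum_{p<q}\big(w_{c_pc_q}-\omega_{pq}(s^z)\,\xi_{p,z}\xi_{q,z}\big). \tag{11}$$

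Suppose now that all pairs of the image are balanced. The $p$-th pairs of two consecutive lines are joined by one or two vertical edges, which are cut exactly when $\xi_{p,z}\ne\xi_{p,z+1}$. They are also joined by at most two diagonal edges, which are cut exactly when $\xi_{p,z}=\xi_{p,z+1}$. Hence, for a constant $\Phi_1$,

$$\Phi_0(u)=\Phi_1+\sum_{p}\sum_{z<T}\tau_{p,z}\,\mathbf 1_{\xi_{p,z}\ne\xi_{p,z+1}},\qquad\tau_{p,z}\ge\alpha-2\beta>\tfrac1{10}.$$

Call such an image *rigid* if $\xi_{p,z}=\xi_p$ does not depend on $z$. Put $F_1=\sum_z\mathcal E_z+\lambda\Phi_1$. There are three cases.

- A rigid image satisfies $F_0\le F_1+W/2$, by (11).
- An image whose pairs are all balanced, but which is not rigid, satisfies $F_0\ge F_1+\lambda/10$.
- An image with $m\ge1$ unbalanced pairs can be balanced by changing $m$ pixels, so $\Phi_0\ge\Phi_1-4m$. By (10) and the last bound of Lemma 4.3, $F_0\ge F_1+1$ when $D$ is large.

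*Step 4: conclusion.* For a rigid image, (8) and (11) give

$$F_0(u)=\text{const}-\tfrac12D^{-1/2}\operatorname{cut}(\xi)+O^*(D^{-1}),$$

where $\operatorname{cut}(\xi)$ counts the edges $\{p,q\}\in E$ with $\xi_p\ne\xi_q$.

Choose $D$, polynomial in $n$, so that all the preceding requirements hold, the last error term is at most $D^{-1/2}/16$, and $W/2+D^{-1/2}<\min(1,\lambda/10)$. This is possible by (9). Then every binary image with $F(u)\le F^*+D^{-1/2}/4$ is rigid and defines a maximum cut.

By (3), $\|H_o^{-1}\|\le1$, so $u_d$ is polynomially bounded. In polynomial time we can round it to rational data with polynomially bounded denominators, changing each difference $F(u)-F(u')$ by at most $D^{-1/2}/8$. Solving the rounded problem within $D^{-1/2}/8$ still yields a maximum cut. Its optimal value is polynomially bounded, so an inverse polynomial $\varepsilon$ achieves this accuracy. □

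## 5. The blurred problem

### 5.1. An approximation result

We now allow a blur that satisfies, for an integer $b\ge1$ and some $\kappa\ge1$,

$$(H)\qquad B_{(i,z),(i',z')}=0\ \text{ if }\max(|i-i'|,|z-z'|)>b,\qquad\|B\|\le1,\qquad\|B^{-1}\|\le\kappa.$$

An example is convolution, with zero boundary values, by a finitely supported nonnegative symmetric kernel of sum one whose Fourier symbol is at least $1/\kappa$.

**Theorem 5.1.** *Fix $b$, $\kappa$, $\lambda\ge0$ and $0<\varepsilon\le1$. Assume $(H)$ and no mass constraint. For all data, an $\varepsilon$-solution of $(\mathcal P)$ is computed in $\exp(O(\log^3M))$ operations. The implied constant depends only on $b,\kappa,\lambda,\varepsilon$.*

### 5.2. Proof of Theorem 5.1

We use the exact solution of Section 3 to cut the image into thin strips, with Baker's shifting technique [3]. Each strip is then treated by dynamic programming with trimmed lists, as in [12]. The following far-field estimate, in the spirit of [9], bounds the size of the lists.

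**Lemma 5.2.** *Let $1\le j\le M$ and $0<\eta\le1$. Consider the vectors $((Ax)_i)_{i<j+2b}$, where $x\in\{0,1\}^M$ is supported in $\{j,\dots,M\}$. They can be partitioned into $\exp(O(\log^3(M/\eta)))$ classes of diameter at most $\eta$ in the maximum norm. The implied constant depends only on $b$.*

**Proof.** For $i<j$ we have $(Ax)_i=\phi(i)$, where

$$\phi(\zeta)=\sum_{l\ge j}x_l\int_l^{l+1}\frac{2t\,dt}{\sqrt{t^2-\zeta^2}}.$$

This function is holomorphic in $|\zeta|<j$. It is bounded there by $2(M+1)$, since $|t^2-\zeta^2|\ge t^2-j^2$.

For $0\le m\le\lceil\log_2M\rceil$, put $\zeta_m=j(1-2^{-m})$ and expand

$$\phi(\zeta_m+j2^{-m}t)=\sum_{\nu\ge0}\phi_{m,\nu}t^\nu.$$

The coefficients are real, and Cauchy's estimates give $|\phi_{m,\nu}|\le2(M+1)$. The intervals $[\zeta_m,\zeta_{m+1}]$ correspond to $0\le t\le1/2$, and they cover $[0,j-1]$.

Choose $\nu_0=O(\log(M/\eta))$ with $8(M+1)2^{-\nu_0}\le\eta/2$. Divide $\mathbb R$ into intervals of length $\eta/4$. Classify $x$ according to the intervals that contain the $\phi_{m,\nu}$ with $\nu<\nu_0$ and the entries $(Ax)_i$ with $j\le i<j+2b$.

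Within a class, the values of $\phi$ on $[0,j-1]$ differ by at most $2(\eta/4)+\eta/2=\eta$. We have recorded $O(\log^2(M/\eta))$ numbers, each with $O(M/\eta)$ possible values. □

*Step 1: a reference image.* Put $g=B^{-1}u_d$. By Theorem 3.4 we compute a binary image $u^0$ that minimizes $\|H_ou-g\|$, line by line. Let $u^*$ solve $(\mathcal P)$. In every line, $u^0$ is at least as close to the data $g$ as $u^*$ is. Hence

$$\|H_o(u^0-u^*)\|^2\le4\|H_ou^*-g\|^2\le8\kappa^2F^*. \tag{12}$$

In view of (3), either $u^0=u^*$ or $F^*\ge1/(8\kappa^2)$.

*Step 2: cutting into strips.* Choose an integer $L\ge2$ such that $\delta=8\kappa^2/L$ satisfies

$$\sqrt{2\delta}+\delta/2+4\lambda\delta\le\varepsilon/2.$$

For $0\le r<L$, let $Z_r$ be the set of lines $z$ with $\lceil z/(2b)\rceil\equiv r\pmod L$. These sets partition the lines. Let $v$ equal $u^0-u^*$ on $Z_r$ and zero elsewhere. By (12) and (3), for some $r$,

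$$\|v\|_1\le\|H_ov\|^2\le\delta F^*.$$

Since $\|B\|\le1$, it follows that

$$F(u^*+v)\le F^*+\sqrt{2F^*}\sqrt{\delta F^*}+\tfrac12\delta F^*+4\lambda\delta F^*\le(1+\varepsilon/2)F^*.$$

It therefore suffices, for each $r$, to minimize $F$ within $\varepsilon/(16\kappa^2)$ over the binary images that equal $u^0$ on $Z_r$. By Step 1, the best of these $L$ images and $u^0$ is an $\varepsilon$-solution.

The lines outside $Z_r$ form strips of at most $2bL$ lines, separated by $2b$ fixed lines. Images supported in different strips have blurred projections with disjoint supports, and no term of $\Phi$ meets two strips. So the problem splits. On a strip $S$, the objective has the form

$$F_S(x)=\tfrac12\|BH_ox\|^2+\sum_{j=1}^Mt_j(x_j,x_{j+1}).$$

Here $x$ is supported in $S$, $x_j\in\{0,1\}^S$ is its $j$-th column, and $t_M$ depends only on $x_M$. The functions $t_j$ collect the linear terms and the total variation.

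*Step 3: one strip.* We fill the columns in the order $j=M,\dots,1$. For $x$ supported in the columns $i\ge j$, define its cost and its state by

$$c_j(x)=\sum_{i\ge j}t_i(x_i,x_{i+1})+\frac12\sum_{i\ge j+b}\sum_z(BH_ox)_{i,z}^2,\qquad\sigma_j(x)=\big((H_ox)_{i,z}\big)_{i<j+2b,\ z\in S}.$$

Since $A$ is upper triangular and $B$ has range $b$, filling the columns $i<j$ does not change the terms counted in $c_j(x)$. The other terms of $F_S$ depend on $x$ only through $x_j$ and $\sigma_j(x)$.

Suppose that two partial images have the same column $j$ and states within $\eta$ in the maximum norm. Complete them in the same way. Their remaining terms then differ by at most $2(M+1)N\eta$. Indeed, the relevant parts of the blurred projections differ by at most $\sqrt N\eta$ in norm, and each has norm at most $2(M+1)\sqrt N$.

We maintain a list of partial images, starting from the empty one. At stage $j$, we extend each of them by every possible column and scan the candidates in order of increasing $c_j$. A candidate is discarded if one already kept has the same column $j$ and a state within $\eta$. By the preceding estimate, each stage increases the best attainable value of $F_S$ by at most $2(M+1)N\eta$. At the end we select the image of the list with least $F_S$.

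There are $M$ stages and at most $2M$ strips. The choice

$$\eta=\frac{\varepsilon}{64\kappa^2M^2(M+1)N}$$

thus gives a total error of at most $\varepsilon/(16\kappa^2)$.

Two retained images with the same column $j$ have states more than $\eta$ apart. Applying Lemma 5.2 to each of the at most $2bL$ lines of $S$, we see that every list has $\exp(O(\log^3M))$ elements. The running time is polynomial in $M$ and in this number. □

**Remark 5.3.** The bounds in Theorems 4.1 and 5.1 concern the objective value, and they grow exponentially with $\lambda/\varepsilon$. We have not tested these schemes numerically. We do not know whether there is a scheme that is polynomial uniformly in $\lambda$, or whether Theorem 5.1 holds in polynomial time or for blurs without a bounded inverse.
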